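# The layout-free stability region of first-order time-varying STAR models with inverse distance weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order space-time autoregression with row-normalized weights is usually called stable when $|\phi_0|+|\phi_1|<1$. When the number $n$ of stations grows, one also wants the largest eigenvalue of the covariance matrix to stay bounded. We determine when this holds uniformly over all finite layouts of stations on the sphere, for inverse distance weights $d^{-\alpha}$ with any fixed $\alpha>0$. For continuous coefficient curves and white innovations, the necessary and sufficient condition is that $|\phi_0(u)-\phi_1(u)|<1$ and $|\phi_0(u)+2\phi_1(u)|<1$ at every rescaled time $u$. The factor 2 is the constant in Hardy's inequality. For non-negative curves obeying the classical condition, the worst-case eigenvalue is $n^{\max(0,2\rho-1)+o(1)}$, where $\rho=\max\phi_1/(1-\phi_0)$. We also give sufficient conditions for layout-free local stationarity of first-order time-varying STARMA models.

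## 1 Introduction

Space-time autoregressions, which go back to Cliff and Ord (1975), explain each station by its own past and by a weighted average of the past of the others. In the first-order case the transition matrix is $\phi_0I+\phi_1W$, where the rows of $W$ sum to one. Pfeifer and Deutsch (1980) gave the stationarity condition
$$|\phi_0|+|\phi_1|<1,\tag{1}$$
and conditions of this form are also used for network autoregressions (Zhu et al. (2017), Knight et al. (2020)).

Chen, Morettin and Chiann (2023) let the coefficients vary in time, following Dahlhaus (1997), expand them in wavelets, and state rates in terms of $nT$. Their stations are irregularly placed on the sphere, and normalized inverse distances are the weights that do best in most of their experiments. This suggests a question. For which coefficient curves is their model stable, however many stations there are and wherever they are put?

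Condition (1) bounds the variance at each station. It does not bound the largest eigenvalue of the covariance matrix, which matters in large-$n$ theory (Chudik et al. (2011), Basu and Michailidis (2015)). The missing control is normally assumed. Lee (2004) and Kelejian and Prucha (2010) require bounded column sums of $W$ and its resolvent. Gupta and Robinson (2018) and Olejnik and Olejnik (2020) work with bounded spectral norms. Maletz et al. (2024) give conditions containing a norm of the particular $W$. We know of no result that decides the matter for inverse distance weights on arbitrary layouts.

In this paper we answer the question for first-order autoregressions with continuous curves. Every inverse distance matrix has its eigenvalues in $[-1,1]$, but the family of all layouts behaves as if the interval were $[-1,2]$. This is so for every exponent $\alpha>0$.

The closest mathematical work concerns the averaging operator $f\mapsto G(f\mu)/G\mu$ of a kernel $G$ with a weak maximum principle. Bounds for it follow from Quinn and Verbitsky (2018, Lemma 5.10) and Grigor'yan and Verbitsky (2020, Remark 2.6), and they give Hardy's constant when that principle holds with constant one. A spatial weight matrix has zero diagonal, so its kernel has no such principle. Comparison with a better kernel loses a constant factor, which is raised to the power $k$ in $W^k$ and shrinks the stability region. The main work below is to remove this loss.

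Section 2 fixes notation. Sections 3 and 4 treat the tvSTAR and tvSTARMA models, Section 5 compares weight matrices, and Section 6 contains further comments. The proofs are in the Appendix.

## 2 Background

### 2.1 Spatial weight matrices

A *layout* $X$ is a set of $n\ge2$ distinct points $x_1,\dots,x_n$ of the unit sphere in $\mathbb R^3$, with great-circle distances $d_{ij}$. For $\alpha>0$ put
$$K_{ij}=d_{ij}^{-\alpha}\ \ (i\ne j),\qquad K_{ii}=0,\qquad D_i=\sum_jK_{ij},\qquad W_{ij}=K_{ij}/D_i.\tag{2}$$
These are the inverse distance weights of Chen et al. (2023). The radius of the sphere does not affect them.

We write $\|\cdot\|_p$ for the $\ell^p$ norm on $\mathbb C^n$ and for the induced matrix norm, and $p'=p/(p-1)$. A prime on a vector or matrix denotes its transpose.

### 2.2 Hardy's inequality

For $1<p<\infty$, the operator $f\mapsto t^{-1}\int_0^tf$ has norm $p'$ on $L^p(0,\infty)$ (Hardy et al. (1952, Theorem 327)). Its discrete version is the Cesàro matrix, whose spectrum on $\ell^2$ is the disc $|\lambda-1|\le1$ (Brown et al. (1965)).

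The Cesàro matrix arises from (2). If each new station is placed far outside the cluster formed by the previous ones, it gives them nearly equal weights. We will see that no layout produces a larger exponential growth rate of $W^k$ than these nested layouts do.

## 3 Time-varying STAR model

### 3.1 Powers of the weight matrix

**Proposition 1.** Let $\alpha>0$, $1<p<\infty$ and $\varepsilon>0$, and let $W$ be given by (2). There is a constant $C=C(\alpha,p,\varepsilon)$ such that, for all $k\ge0$:

(i) $(p')^k\le\sup_X\|W^k\|_p\le C(p'+\varepsilon)^k$;

(ii) $\sup_X\|(W-\tfrac12I)^k\|_2\le C(\tfrac32+\varepsilon)^k$.

Moreover:

(iii) $\sup_X\|q(W)\|_2\ge\max\{|q(-1)|,|q(2)|\}$ for every polynomial $q$;

(iv) for $\rho\in(-1,1)$, $\sup_X\|(I-\rho W)^{-1}\|_2$ is finite if and only if $\rho<1/2$.

The suprema are over layouts of all sizes.

**Proof.** Appendix A.1.

The constant $C$ cannot be dropped. Take a small regular pentagon and its centre, with $\alpha$ large. One column of $W$ then has five entries close to 1, so $\|W\|_2>2$.

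### 3.2 The model

Let $\Phi(u)=\phi_0(u)I+\phi_1(u)W$ for $u\in[0,1]$. The tvSTAR$(1_1)$ model is
$$\mathbf Z_{1,T}=\boldsymbol\xi_1,\qquad \mathbf Z_{t,T}=\Phi(t/T)\mathbf Z_{t-1,T}+\boldsymbol\xi_t,\quad t=2,\dots,T.\tag{3}$$
We use three assumptions.

- **A.1** $W$ is given by (2), with $\alpha>0$ fixed.
- **A.2** The $\boldsymbol\xi_t$, $t\in\mathbb Z$, are independent $N(\mathbf 0,I_n)$ vectors.
- **A.3** The real curves $\phi_0,\phi_1$ are continuous and do not depend on $X$ or $T$.

The largest variance of a unit-norm combination of $n$ stations is
$$\Lambda_n=\sup_{|X|=n}\ \sup_{T}\ \max_{t\le T}\|\operatorname{Cov}\mathbf Z_{t,T}\|_2 .$$

### 3.3 Stability

Define
$$\kappa(a,b)=\max\{|a-b|,\,|a+2b|\}=|a+\tfrac12b|+\tfrac32|b|.\tag{4}$$

**Proposition 2.** Under A.1–A.3, $\sup_n\Lambda_n<\infty$ if and only if $\kappa(\phi_0(u),\phi_1(u))<1$ for every $u\in[0,1]$.

**Proof.** Appendix A.2.

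The region $\kappa<1$ is the open parallelogram with vertices $\pm(1,0)$ and $\pm(-\frac13,\frac23)$. It lies inside the region (1) and has two thirds of its area. For non-negative curves, the cost of leaving it is a power of $n$.

**Proposition 3.** Assume A.1–A.3, with $\phi_0,\phi_1\ge0$ and $\phi_0+\phi_1<1$ on $[0,1]$. Let $\rho=\max_u\phi_1(u)/(1-\phi_0(u))$. Then
$$\lim_{n\to\infty}\frac{\log\Lambda_n}{\log n}=\max\{0,\,2\rho-1\}.$$

**Proof.** Appendix A.3.

For example, $\phi_0=\phi_1=0.4$ satisfies (1), but $\Lambda_n=n^{1/3+o(1)}$ for every $\alpha$.

## 4 Time-varying STARMA model

With $\Theta(u)=\theta_0(u)I+\theta_1(u)W$, the tvSTARMA$(1_1,1_1)$ model is
$$\mathbf Z_{1,T}=\boldsymbol\xi_1,\qquad \mathbf Z_{t,T}=\Phi(t/T)\mathbf Z_{t-1,T}-\Theta(t/T)\boldsymbol\xi_{t-1}+\boldsymbol\xi_t.\tag{5}$$
Let $\tilde{\mathbf Z}_t(u)$ be the stationary solution with the coefficients frozen at $u$.

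**Proposition 4.** Assume A.1 and A.2. Suppose that $\kappa(\phi_0,\phi_1)\le\kappa_0$ and $\kappa(\theta_0,\theta_1)\le\kappa_0$ on $[0,1]$, where $\kappa_0<1$.

(i) The eigenvalues of the $nT\times nT$ covariance matrix of $(\mathbf Z_{1,T},\dots,\mathbf Z_{T,T})$ lie in $[C^{-1},C]$, where $C=C(\alpha,\kappa_0)$.

(ii) If the four curves are Lipschitz, then
$$\big\|\operatorname{Cov}\big(\mathbf Z_{t,T}-\tilde{\mathbf Z}_t(t/T)\big)\big\|_2^{1/2}\le C(T^{-1}+\gamma^t),$$
where $C$ and $\gamma<1$ depend only on $\alpha$, $\kappa_0$ and the Lipschitz constants.

**Proof.** Appendix A.4.

Part (i) needs no continuity, so it covers Haar expansions of any resolution. Part (ii) expresses local stationarity with constants that are free of the layout.

## 5 Comparison of spatial weight matrices

Chen et al. (2023) also use the negative exponential weights $K_{ij}=e^{-\alpha d_{ij}}$, and obtain similar mean squared errors with the two families. The layout-free stability regions of the two families are different.

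For any symmetric non-negative $K$, the matrix $D^{1/2}WD^{-1/2}$, with $D=\operatorname{diag}(D_i)$, is a symmetric contraction. Hence
$$\|W^k\|_2\le(\max_iD_i/\min_iD_i)^{1/2}.\tag{6}$$
For exponential weights on the unit sphere, the right side is at most $e^{\alpha\pi/2}$. The argument of Appendix A.2 then shows that their region is exactly (1), with necessity coming from two stations. For inverse distance weights it is the smaller parallelogram. By (6), the loss occurs only along layouts whose row totals $D_i$ become very unequal.

## 6 Further comments

These are worst-case results. The layouts that attain the lower bounds are strongly clustered, and the constants in the upper bounds are too large for numerical use. The same proofs apply to Euclidean distances in the plane or in $\mathbb R^3$.

Three questions are left open: (i) the exact region for higher temporal or spatial order; (ii) whether $\|W\|_p\le p'$ holds with no extra constant when $\alpha\le1$; (iii) the corresponding region for stations sampled from a given clustered distribution.

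## A Appendix

### A.1 Proof of proposition 1

We first prove the upper bounds for a continuous averaging operator. We then transfer them to Euclidean distances in $\mathbb R^3$, and finally to great-circle distances. The lower bounds come last.

Put $N=\max\{3,\lfloor\alpha\rfloor+1\}$ and regard $\mathbb R^3$ as a subspace of $\mathbb R^N$. For a bounded, compactly supported function $\nu$ on $\mathbb R^N$, let
$$G\nu(x)=\int|x-y|^{-\alpha}\nu(y)\,dy.$$
This function is continuous and vanishes at infinity.

**Lemma 1.** For every such real $\nu$, of any sign, $(G\nu)^2\le2\,G(\nu\,G\nu)$ pointwise.

**Proof.** Let $h=G\nu$. Suppose first that $\alpha\le2$, and fix $x$. By Schoenberg (1938), the kernels
$$b(y,z)=|x-y|^\alpha+|x-z|^\alpha-|y-z|^\alpha\qquad\text{and}\qquad e^{-t|y-z|^\alpha}\quad(t>0)$$
are positive semidefinite. So is their product. Integrating over $t$ gives
$$0\le\iint\frac{b(y,z)}{|y-z|^\alpha}\,\frac{\nu(y)}{|x-y|^\alpha}\,\frac{\nu(z)}{|x-z|^\alpha}\,dy\,dz=2G(\nu h)(x)-h(x)^2 .$$
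The integrals converge absolutely because $\alpha<N$.

Now let $\alpha>2$, so that $s=N-\alpha\in(0,1]$. By mollification we may take $\nu$ smooth. For a suitable $c>0$, the fractional Laplacian
$$\mathcal Lw(x)=c\ \mathrm{p.v.}\!\int\frac{w(x)-w(y)}{|x-y|^{N+s}}\,dy$$
satisfies $\mathcal LG\nu=\nu$ for all $\nu\in C_c^\infty$ (Landkof (1972, Chapter I)). As in Córdoba and Córdoba (2003),
$$(2h\mathcal Lh-\mathcal L(h^2))(x)=c\int\frac{(h(x)-h(y))^2}{|x-y|^{N+s}}\,dy\ge0.$$
Thus $w=2G(\nu h)-h^2$ is smooth, vanishes at infinity and satisfies $\mathcal Lw\ge0$. At a negative global minimum we would have $\mathcal Lw<0$. Hence $w\ge0$. ∎

**Lemma 2.** Let $\mu\not\equiv0$ be a bounded, compactly supported, non-negative density, and let $Af=G(f\mu)/G\mu$. Then $\|A-I\|_{L^2(\mu)}\le1$ and $\|A\|_{L^p(\mu)}\le p'$.

For $\alpha\ge1$ the second bound also follows from Grigor'yan and Verbitsky (2020). The proof below covers all $\alpha$.

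**Proof.** For bounded real $g$ we have $A^*g=G\nu$ with $\nu=g\mu/G\mu$. Integrating Lemma 1 against $\mu$ gives $\|A^*g\|^2\le2\langle g,A^*g\rangle$. This says $\|A^*g-g\|\le\|g\|$, which proves the first bound.

Let $B,S$ be disjoint sets with $b=\mu(B)>0$. Put $w=G(1_B\mu)$, $\nu=1_S\mu/w$ and $h=G\nu$. By symmetry of the kernel, $\int_Bh\,d\mu=\mu(S)$. The Cauchy–Schwarz inequality, Lemma 1 and symmetry give
$$\frac{\mu(S)^2}{b}\le\int_Bh^2d\mu\le2\int_Sh\,d\mu=2\int_S\frac{G(1_S\mu)}{w}\,d\mu\le2\int_S\Big(\frac1{A1_B}-1\Big)d\mu.$$

Given a set $E$, let $s=\mu(E\setminus B)$, and let $e(t)$, $0<t<s$, be the increasing rearrangement of $1/A1_B-1$ on $E\setminus B$. Since $\mu$ has no atoms, the last display shows that $\int_0^y(e(t)-t/b)\,dt\ge0$ for all $y\le s$. By convexity,
$$\frac1{1+e(t)}\le\frac1{1+t/b}-\frac{e(t)-t/b}{(1+e(t))^2}.$$
The last fraction has a non-negative integral, because $(1+e)^{-2}$ is positive and non-increasing. Using $A1_B\le1$ on $E\cap B$, we get
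$$\int_EA1_B\,d\mu\le\mu(E\cap B)+\int_b^{b+s}\frac bt\,dt\le\int_0^{\mu(E)}\min(1,b/t)\,dt.$$
Integrate this over the level sets of $f,g\ge0$. With $f^*,g^*$ their decreasing rearrangements,
$$\int g\,Af\,d\mu\le\int_0^\infty g^*(t)\Big(\frac1t\int_0^tf^*\Big)dt.$$
Hölder's and Hardy's inequalities give the second bound. ∎

For a positive weight $v$, write $\|f\|_{p,v}=(\sum_iv_i|f_i|^p)^{1/p}$, with the same notation for the induced matrix norm.

**Lemma 3.** Let $V=V_1+R$, $\min_iv_i\ge c>0$ and $\lambda\ge1$. Suppose that $\|V\|_{p,v}\le\lambda$, that $\|V_1^k\|_p\le C_1\lambda^k$ for all $k$, and that $\|Rf\|_{p,v}\le C_2\|f\|_p$ for all $f$. Then $\|V^k\|_p\le C_1(1+c^{-1/p}C_2k)\lambda^k$.

**Proof.** Use $V^k=V_1^k+\sum_{l=0}^{k-1}V^{k-1-l}RV_1^l$ and $\|\cdot\|_p\le c^{-1/p}\|\cdot\|_{p,v}$. ∎

To treat (i) and (ii) together, let $(p,a,\tau)$ be either $(p,0,p')$ or $(2,\frac12,\frac32)$, and put $V=W-aI$. In both cases $1+a\le\tau$.

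**Lemma 4.** Define $W$ by (2) from the Euclidean distances between $n\ge2$ distinct points of $\mathbb R^3$. For every $\lambda>\tau$ there is a constant $C(\alpha,p,\lambda)$ such that $\|V^k\|_p\le C(\alpha,p,\lambda)\lambda^k$ for all $k$.

**Proof.** We replace the stations by balls. Distant stations then interact as in Lemma 2, and close stations interact almost symmetrically. The remaining pairs are removed by averaging over the size of the balls.

Fix $0<\varepsilon<1/10$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$ and $p$. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

*Step 1: the balls.* For an integer level $m\ge1$, set
$$r_i=\max_j\big(2^mD_j^{-1/\alpha}-\varepsilon^2d_{ij}\big).$$
Then $r_i^{-\alpha}\le2^{-m\alpha}D_i$ and $|r_i-r_j|\le\varepsilon^2d_{ij}$. Also, $r_i$ at least doubles when $m$ increases by one. Put
$$Q_{ij}=(r_i+d_{ij})^{-\alpha},\qquad c_i=\sum_{j=1}^nQ_{ij},\qquad\omega_i=D_i/c_i,$$
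where the sum includes $j=i$. We have $\omega_i\ge1/2$, and $\omega_i$ increases with $m$.

Let $\mu_i$ be the uniform probability density on the closed ball $B_i\subset\mathbb R^N$ with centre $x_i$ and radius $r_i$. Let $\mu=\sum_i\mu_i$ and
$$P_{ij}=\int\frac{G\mu_j}{G\mu}\,\mu_i\,dy.$$
By Jensen's inequality, $Jf=\sum_jf_j\mu_j/\mu$ is a contraction from $\ell^q$ to $L^q(\mu)$ for every $q\ge1$. We have $P=J^*AJ$ and
$$P-\tfrac12I=J^*(A-I)J+(J^*J-\tfrac12I),\qquad 0\preceq J^*J\preceq I.$$
Lemma 2 therefore gives
$$\|P\|_p\le p',\qquad\|P-aI\|_p\le\tau.\tag{7}$$

By scaling, $G\mu_j(y)\asymp(r_j+|y-x_j|)^{-\alpha}$. For $y\in B_i$ we have $r_j+|y-x_j|\asymp r_i+d_{ij}$, as one sees by separating the cases $d_{ij}\le2r_i$ and $d_{ij}>2r_i$. Hence, for $y\in B_i$,
$$G\mu_j(y)\asymp Q_{ij},\qquad G\mu(y)\asymp c_i,\qquad P_{ij}/\omega_i\asymp Q_{ij}/D_i.\tag{8}$$
In particular,
$$W_{ij}\le CP_{ij}/\omega_i\quad\text{whenever }d_{ij}>r_i.\tag{9}$$

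*Step 2: rough bounds.* Call an ordered pair $(i,j)$, $i\ne j$, *near* if $d_{ij}\le\varepsilon r_i$, *far* if $d_{ij}>r_i/\varepsilon$, and *intermediate* otherwise. If the pair is not far, then $|r_j-r_i|\le\varepsilon r_i$. For all $l$,
$$r_i+d_{il}\le(r_j+d_{jl})(1+2d_{ij}/r_j).$$
It follows that
$$c_j\le(1+C\varepsilon)c_i\ \text{ for near pairs},\qquad c_j\le C_\varepsilon c_i\ \text{ for intermediate pairs}.\tag{10}$$

Suppose that $0\le E\le W$ entrywise, that $E$ vanishes on far pairs, and that its row sums are at most $\sigma$. Jensen's inequality, (10) and the symmetry of $K$ give
$$\|Ef\|_{p,\omega}^p\le\sigma^{p-1}\sum_{(i,j)\text{ not far}}\frac{K_{ij}}{c_i}|f_j|^p\le C_\varepsilon\sigma^{p-1}\|f\|_{p,\omega}^p.\tag{11}$$
If instead $|E_{ij}|\le\beta_iP_{ij}/\omega_i$, then (7) gives
$$\|Ef\|_{p,\omega}\le p'\max_i\big(\beta_i\omega_i^{-1/p'}\big)\|f\|_p.\tag{12}$$
Since $\|f\|_p\le2\|f\|_{p,\omega}$, the bounds (9), (11) and (12) yield
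$$\|V\|_{p,\omega}\le C_\varepsilon.\tag{13}$$

*Step 3: the sharp bound on good stations.* Put
$$\delta_i=\frac{\#\{j:\ d_{ij}\le r_i/\varepsilon\}}{r_i^{\alpha}D_i},$$
counting $j=i$. Call $i$ *good* if $\delta_i\le\delta$. Here $\delta\le\varepsilon^{1+\alpha}$ is a small number, fixed below, that depends only on $\alpha,p,\varepsilon$.

Let $i$ be good. Its intermediate entries $W_{ij}$ sum to at most $\varepsilon^{-\alpha}\delta$. Its entries $Q_{ij}$ that are not far, including $Q_{ii}$, sum to at most $\delta D_i$. For a far pair we have $r_i,r_j\le2\varepsilon d_{ij}$, so both $Q_{ij}$ and $G\mu_j(y)$, $y\in B_i$, equal $(1+O(\varepsilon))K_{ij}$. Writing $\sigma_i$ for the sum of the near entries in row $i$ of $W$, we obtain
$$\sigma_i+1/\omega_i=1+O(\varepsilon).\tag{14}$$
We also obtain $|G\mu(y)-c_i|\le C(\varepsilon c_i+\delta D_i)$ on $B_i$. By (8), this gives $|c_i/G\mu(y)-1|\le C\min(1,\varepsilon+\delta\omega_i)$. Using (9) and $\min(1,x)\le x^{1/p'}$, we conclude that for far pairs
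$$|W_{ij}-P_{ij}/\omega_i|\le C\big(\varepsilon+(\delta\omega_i)^{1/p'}\big)P_{ij}/\omega_i.\tag{15}$$

Define
$$(V_0f)_i=\frac{((P-aI)f)_i}{\omega_i}+\sum_{j:\,(i,j)\text{ near}}W_{ij}(f_j-af_i).$$
On the good rows, $V-V_0$ consists of the following pieces, which we measure in $\|\cdot\|_{p,\omega}$.

- The differences (15) have norm $O(\varepsilon+\delta^{1/p'})$, by (12).
- The intermediate entries of $W$ have norm at most $C_\varepsilon\delta^{1/p'}$, by (11).
- The near and intermediate entries $P_{ij}/\omega_i$ are at most $CW_{ij}$ and have row sums $O(\delta)$, by (8). Their norm is at most $C_\varepsilon\delta^{1/p'}$, by (11).
- The diagonal is $O(\varepsilon)$, by (8) and (14).

Fix $\delta$ so small that the total is $O(\varepsilon)$.

Now let $f$ be supported on the good stations. By (14) and two applications of Jensen's inequality, for good $i$,
$$\omega_i|(V_0f)_i|^p\le(1+C\varepsilon)\Big\{|((P-aI)f)_i|^p+(1+a)^{p-1}\!\!\sum_{j:\,(i,j)\text{ near}}\!\frac{K_{ij}}{c_i}\big(|f_j|^p+a|f_i|^p\big)\Big\}.$$
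The near coefficients $K_{ij}/c_i$ in a good row $i$ sum to $\omega_i\sigma_i\le(1+C\varepsilon)\omega_i-1$.

The same bound holds for a good column $j$. Indeed, if $(i,j)$ is near then $(j,i)$ is not far, so by (10) and (14),
$$\sum_{i:\,(i,j)\text{ near}}\frac{K_{ij}}{c_i}\le(1+C\varepsilon)\,\omega_j(\sigma_j+\varepsilon)\le(1+C\varepsilon)\omega_j-1,$$
with a larger $C$ on the right. Sum over good $i$, and use (7) and $1+a\le\tau$:
$$\sum_{i\text{ good}}\omega_i|(V_0f)_i|^p\le(1+C\varepsilon)\tau^p\Big\{\|f\|_p^p+\sum_j\big((1+C\varepsilon)\omega_j-1\big)|f_j|^p\Big\}.$$
The unweighted terms cancel. Thus the block of $V$ formed by the good rows and good columns has $\|\cdot\|_{p,\omega}$ norm at most $\tau+C\varepsilon$.

*Step 4: averaging over levels.* Let $S$ be diagonal, with entries $1$ at good stations and $\eta$ elsewhere, and let $\Omega=\operatorname{diag}(\omega_i)$. By Step 3 and (13), we can choose $\eta=\eta(\alpha,p,\varepsilon)\in(0,1)$ so that at every level
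$$\|\Omega^{1/p}S\,V\,S\,\Omega^{-1/p}\|_p\le\tau+C\varepsilon.\tag{16}$$

Each station is good at almost all levels. Indeed, for $j\ne i$, the sum of $r_i^{-\alpha}$ over the levels with $r_i\ge\varepsilon d_{ij}$ is at most $C\varepsilon^{-\alpha}K_{ij}$, because the radii double. The sum of $r_i^{-\alpha}$ over all levels is at most $CD_i$. Hence $\sum_m\delta_i\le C\varepsilon^{-\alpha}$, and $i$ fails to be good at no more than $C_\varepsilon$ levels.

The function $(U_1,U_2)\mapsto\log\|e^{U_1}Ve^{U_2}\|_p$ is convex on pairs of real diagonal matrices. This is interpolation with change of measure (Stein and Weiss (1958)). It follows from the three lines theorem, since unimodular diagonal matrices are isometries.

Consequently (16) remains true when $\Omega$ and $S$ are replaced by their geometric means over $m=1,\dots,M$. The diagonal entries of the mean of $S$ are at least $\eta^{C_\varepsilon/M}$, which exceeds $1-\varepsilon$ for a suitable $M=M(\alpha,p,\varepsilon)$. The geometric mean $\bar\omega$ of the weights therefore satisfies
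$$\|V\|_{p,\bar\omega}\le\tau+C\varepsilon,\qquad\tfrac12\le\bar\omega_i\le\omega_i^{(M)},\tag{17}$$
where $\omega^{(M)}$ is the weight at level $M$.

*Step 5: removing the weight.* Work at level $M$. Write $W=H+R$, where $H$ keeps the entries with $d_{ij}\le r_i$. By (9), (12) and (17),
$$\|Rf\|_{p,\bar\omega}\le C\|f\|_p.\tag{18}$$

Each ball $B_i$ contains at most $C_\varepsilon$ stations. To see this, let $j$ attain the maximum that defines $r_i$, and put $\ell=2^MD_j^{-1/\alpha}=r_i+\varepsilon^2d_{ij}$. All stations in $B_i$ are within $\ell/\varepsilon^2$ of $x_j$. Their number is therefore at most $1+D_j(\ell/\varepsilon^2)^\alpha=1+(2^M/\varepsilon^2)^\alpha$.

Along a positive entry of $H$, the radius changes by a factor between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. So, for $k\ge1$, $(H^k)_{ij}>0$ implies
$$r_i\ge(1+\varepsilon)^{-k}r_j,\qquad d_{ij}\le k(1+\varepsilon)^kr_j.$$
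Cover the ball in $\mathbb R^3$ with centre $x_j$ and radius $k(1+\varepsilon)^kr_j$ by $Ck^3(1+\varepsilon)^{6k}$ sets of diameter at most $(1+\varepsilon)^{-k}r_j$. A set that contains such an $x_i$ lies inside $B_i$. Hence each column of $H^k$ has at most $C_\varepsilon k^3(1+\varepsilon)^{6k}$ non-zero entries.

The row sums of $H^k$ are at most 1. Jensen's inequality now gives $\|H^k\|_p\le C_\varepsilon(1+C\varepsilon)^k$, and the binomial formula gives
$$\|(H-aI)^k\|_p\le C_\varepsilon(\tau+C\varepsilon)^k.$$
Apply Lemma 3 with $V_1=H-aI$ and $v=\bar\omega$, using (17) and (18). Since $\varepsilon$ is arbitrary, Lemma 4 follows. ∎

**Upper bounds on the sphere.** Mark the quantities built from chordal distances by a superscript $c$. Lemma 4 applies to $V^c$, and in particular $\|W^c\|_p\le C$. For every $\eta>0$ there is $C_\eta$ such that, entrywise,
$$K\le K^c\le(\pi/2)^\alpha K,\qquad K^c\le(1+\eta)K+C_\eta.$$
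Put $v_i=D_i/n\ge\pi^{-\alpha}/2$. The identity
$$W^c_{ij}-W_{ij}=\frac{K^c_{ij}-K_{ij}}{D_i}-W^c_{ij}\,\frac{D_i^c-D_i}{D_i}$$
lets us write $W=W^c+R_1+R_2$, where
$$|(R_1)_{ij}|\le C\eta W^c_{ij},\qquad|(R_2)_{ij}|\le C_\eta(n^{-1}+W^c_{ij})/v_i.$$
Thus $\|R_1\|_p\le C\eta$ and $\|R_2f\|_{p,v}\le C_\eta\|f\|_p$.

Fix $\tau<\lambda_0<\lambda$. The norm $f\mapsto\sup_k\lambda_0^{-k}\|(V^c)^kf\|_p$ is equivalent to $\|\cdot\|_p$ uniformly in $X$, and $V^c$ has norm at most $\lambda_0$ in it. So for $\eta$ small, $V_1=V^c+R_1$ satisfies $\|V_1^k\|_p\le C_1\lambda^k$ uniformly in $X$.

Finally, Jensen's inequality and the symmetry of $K$ give $\|W\|_{p,v}\le1$, so $\|V\|_{p,v}\le1+a\le\lambda$. Lemma 3, with $R=R_2$, now proves (ii) and the upper bound in (i), since $\lambda>\tau$ is arbitrary.

**Lower bounds.** Put $n\ge3$ stations on a great circle, at arc positions $b^{\,i-n}$, and let $b\to\infty$. Then $W$ tends to the matrix $W^\circ$ given by
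$$(W^\circ f)_1=f_2,\qquad(W^\circ f)_i=\frac{f_1+\dots+f_{i-1}}{i-1}\quad(i\ge2).$$
For $\lambda>1$, define $f_1=f_2=0$, $f_3=1$, and $f_i=(W^\circ f)_i/\lambda$ for $i\ge4$. The partial sums of $f$ are $\prod_{l=3}^{i-1}(1+1/(\lambda l))$. Therefore, with $e_3$ the third coordinate vector and constants depending on $\lambda$,
$$(\lambda I-W^\circ)f=\lambda e_3,\qquad f_i\asymp i^{1/\lambda-1}\quad(i\ge3).\tag{19}$$

Take $\lambda=p'$. Then $\|f\|_p\to\infty$ with $n$. For a polynomial $q$, the vector $q(W^\circ)f-q(\lambda)f$ stays bounded in $\ell^p$, by (19) and $\|W^\circ\|_p\le C$. Hence $\sup_X\|q(W)\|_p\ge|q(p')|$. This gives the lower bound in (i) and the term $|q(2)|$ in (iii). With two stations, $-1$ is an eigenvalue of $W$, which completes (iii).

For (iv), write $I-\rho W=(1-\frac\rho2)I-\rho(W-\frac12I)$. If $-1<\rho<\frac12$, then $\frac32|\rho|<1-\frac\rho2$, and (ii) bounds the Neumann series. If $\frac12\le\rho<1$, take $\lambda=1/\rho$ in (19). Then $(I-\rho W^\circ)^{-1}e_3=f$, whose $\ell^2$ norm is unbounded in $n$. ∎

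### A.2 Proof of proposition 2

Write $aI+bW=(a+\frac b2)I+b(W-\frac12I)$ and expand. Proposition 1(ii) and (4) give, for any real sequences $a_s,b_s$ and any $\varepsilon>0$,
$$\Big\|\prod_{s=1}^k(a_sI+b_sW)\Big\|_2\le C(\alpha,\varepsilon)\,(1+\varepsilon)^k\prod_{s=1}^k\kappa(a_s,b_s).\tag{20}$$
Let $\Pi_{t,k}=\Phi(t/T)\cdots\Phi((t-k+1)/T)$, with $\Pi_{t,0}=I$. By (3),
$$\operatorname{Cov}\mathbf Z_{t,T}=\sum_{k=0}^{t-1}\Pi_{t,k}\Pi_{t,k}'.\tag{21}$$
If $\kappa<1$ along the curves, its maximum is less than 1 by continuity. Then (20) bounds (21) uniformly.

Conversely, suppose $\Lambda_n<\infty$. Fix a layout of size $n$ and a point $u$, and write $\Phi=\Phi(u)$. Let $t\to\infty$ with $t/T\to u$ in (21). Each term converges, so
$$I\preceq\Gamma:=\sum_{k\ge0}\Phi^k(\Phi^k)'\preceq\Lambda_nI.$$
Since $\Phi\Gamma\Phi'=\Gamma-I\preceq(1-\Lambda_n^{-1})\Gamma$, we obtain
$$\|\Phi^k\|_2^2\le\Lambda_n(1-\Lambda_n^{-1})^k.\tag{22}$$
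If $\sup_n\Lambda_n<\infty$, the right side tends to zero uniformly in $X$. By Proposition 1(iii), $\sup_X\|\Phi^k\|_2\ge\kappa(\phi_0(u),\phi_1(u))^k$. Hence $\kappa(\phi_0(u),\phi_1(u))<1$. ∎

### A.3 Proof of proposition 3

We always have $\Lambda_n\ge1$. If $\rho<1/2$, Proposition 2 applies.

Let $\rho\ge1/2$, and choose $p<\infty$ with $1/p<1-\rho$. Then $p>2$ and $\max_u(\phi_0+p'\phi_1)<1$. Expanding the products and using Proposition 1(i) gives $\|\Pi_{t,k}\|_p\le C\gamma^k$ with $\gamma<1$. Every $n\times n$ matrix satisfies $\|\cdot\|_2\le n^{1/2-1/p}\|\cdot\|_p$, so (21) yields $\Lambda_n\le Cn^{1-2/p}$. Letting $1/p$ increase to $1-\rho$ proves the upper bound.

For the lower bound, let $\rho>1/2$ and take a point $u$ at which it is attained. There,
$$\sum_{k\ge0}\Phi^k=(1-\phi_0)^{-1}(I-\rho W)^{-1}.$$
By (19) with $\lambda=1/\rho$, this matrix has spectral norm at least $cn^{\rho-1/2}$ for some layout of size $n$. On the other hand, (22) and the row sums of $\Phi$ give
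$$\|\Phi^k\|_2\le\min\{\Lambda_n^{1/2},\ n^{1/2}(\phi_0+\phi_1)^k\}.$$
Summing over $k$ yields $n^{\rho-1/2}\le C\Lambda_n^{1/2}\log n$. ∎

### A.4 Proof of proposition 4

Fix $\gamma\in(\kappa_0,1)$. By (20), any product of $k$ values of $\Phi$, or of $k$ values of $\Theta$, has spectral norm at most $C\gamma^k$.

Stack (5) as $\mathbf A\mathbf Z=\mathbf B\boldsymbol\xi$, where $\mathbf A$ and $\mathbf B$ are block bidiagonal with identity blocks on the diagonal. The $k$th block subdiagonals of $\mathbf A^{-1}$ and $\mathbf B^{-1}$ consist of such products. Hence $\mathbf A$, $\mathbf B$ and their inverses have norms at most $C/(1-\gamma)$. The covariance matrix is $(\mathbf A^{-1}\mathbf B)(\mathbf A^{-1}\mathbf B)'$, and (i) follows.

For (ii), fix $u=t/T$ and put $\Delta_s=\mathbf Z_{s,T}-\tilde{\mathbf Z}_s(u)$. For $2\le s\le t$,
$$\Delta_s=\Phi(s/T)\Delta_{s-1}+[\Phi(s/T)-\Phi(u)]\tilde{\mathbf Z}_{s-1}(u)-[\Theta(s/T)-\Theta(u)]\boldsymbol\xi_{s-1}.$$
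Use the norm $\|\operatorname{Cov}(\cdot)\|_2^{1/2}$ on centred random vectors. In this norm, $\tilde{\mathbf Z}_s(u)$ and $\Delta_1$ are bounded by $C$, and the last two terms are bounded by $C(t-s)/T$. Iterating, the norm of $\Delta_t$ is at most $C\gamma^{t}+CT^{-1}\sum_{k\ge0}k\gamma^k$. ∎
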